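# Min-max and min-max regret problems with many scenarios: general algorithms for instances of small depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial problems whose exact version is solvable in pseudo-polynomial time. Their min-max and min-max regret versions are known to be pseudo-polynomial for a constant number k of scenarios. We let k be part of the input and give an algorithm that is polynomial in the input size, the largest coefficient and the *depth* of the instance. Roughly, the depth is the least number of distinct value vectors that a weighted average of the scenarios fails to rule out. The algorithm needs neither this number nor the weights.

A refined bound contains the known theorem. It also gives time (opt+2)^{O(k)} times a pseudo-polynomial factor for min-max regret, and polynomial cases with binary coefficients. The depth can be exponential. We show that deterministic algorithms that see the feasible set only through the exact version must, in the worst case, pay a power of it.

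## 1 Introduction

When the costs of a combinatorial problem are not known in advance, one may list k plausible cost vectors, called scenarios, and look for a solution that behaves well under all of them. The min-max criterion judges a solution by its largest cost. The min-max regret criterion judges it by its largest excess over the optimum of a scenario. Both typically turn easy problems into NP-hard ones, and into strongly NP-hard ones when k is unbounded [14].

Aissi, Bazgan and Vanderpooten [1] gave a general positive result. If the exact version of a problem and its search version are pseudo-polynomial, then so are both robust versions for constant k. With m variables and coefficients at most M, the running time has a factor (mM)^{O(k)}. Their algorithm writes the k values of a solution as the digits of one number, as in multi-objective optimization [17, 18]. Bounds on the optimum reduce the number of calls to the exact version, but each call still has coefficients of order (mM)^k.

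Better bounds are known for particular problems. For paths, spanning trees and planar matchings, there are algorithms governed by an upper bound on the optimum [2]. For integer programs with k constraints, and for bases of linear matroids under k constraints, proximity arguments remove k from the exponent of m [6, 8]. These results use the structure of the feasible set.

Another classical approach ranks solutions by a weighted average of the scenarios until the duality gap is closed [11, 12]. It pays for every *solution* in the gap, and it depends on the weights chosen.

We keep the generality of [1] and strengthen its conclusion. Assuming only that the decision form of the exact version is pseudo-polynomial, we solve both robust versions for arbitrary k. Our algorithm pays only for *distinct value vectors* in the gap, and it does so for the *best* choice of weights. Its running time is polynomial in that number, in M and in the input size. Theorem 1 is a refinement in which any d scenarios may be treated separately and at a coarser precision. The theorem of [1] is the case d = k.

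Under the same hypothesis we obtain the following consequences.

- Min-max regret is solvable in time (opt+2)^{O(k)} times a polynomial in the input size and M. For the min-max version of a minimization problem, the dependence on M disappears.
- With binary coefficients and any k, both versions are solvable in time polynomial in the input size and the number of distinct value vectors.
- With binary coefficients and constant k, both are solvable exactly in time polynomial in the input size, 1/ε, and the number of value vectors within εM of optimal.

In the last two statements, the regret version also needs the optimum of each scenario.

We do not improve the worst-case form (mM)^{O(k)}, and Section 5 shows that no deterministic algorithm of this generality can. Our bounds are incomparable with the problem-specific bounds of [6, 8].

The proof combines known tools. Hashing modulo small primes [9] excludes the vectors already seen. Forbidden values have been studied for matroid bases, see [15]. The weights are updated by Blackwell's rule [5], and the analysis follows that of the perceptron on inseparable data [10]. Solving a problem exactly from rounded coefficients, when near-optimal solutions are scarce, is an idea of Beier and Vöcking [4].

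Section 2 defines the depth. Section 3 presents the algorithm, Section 4 bounds the depth, and Section 5 gives the limits of the approach.

## 2 Preliminaries

An instance of a problem P describes a nonempty set X ⊆ {0,1}^m, over which a linear function with coefficients in ℕ is minimized or maximized. EXACT P asks, for c ∈ ℕ^m and an integer v, whether c·x = v for some x ∈ X. We call it pseudo-polynomial if it is decidable in time polynomial in the input length and max_i c_i. If the algorithm is also pseudo-polynomial in numbers describing X, such as knapsack weights, these numbers are written in unary.

A robust instance I consists of X and scenarios c^s ∈ {0,…,M}^m for s ∈ S = {1,…,k}, where M ≥ 1. Its length |I| is measured with the scenarios in binary. Let val*_s be the optimum of scenario s. The *loss* of x in scenario s is

- y_s(x) = c^s·x for MIN-MAX P;
- y_s(x) = −c^s·x for MAX-MIN P;
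- y_s(x) = |c^s·x − val*_s| for MIN-MAX REGRET P.

In each case y_s(x) = a^s·x − o_s on X, where a^s = ±c^s and o_s is an integer, and |y_s(x)| ≤ mM. The task is to attain

opt = min_{x∈X} max_{s∈S} y_s(x).

We write y(x) = (y_s(x))_{s∈S} and Y = {y(x) : x ∈ X}. Many solutions may share a loss vector.

Let t₀ be the time needed to compute the numbers o_s. It is zero for min-max and max-min. For regret it is polynomial if P is polynomial. It is pseudo-polynomial if EXACT P is, since k(mM+1) calls suffice.

A *mixture* is a vector λ ∈ ℝ^k with λ ≥ 0 and Σλ_s = 1. A loss vector y with λ·y > opt cannot be optimal.

**Definition.** For 0 < η ≤ M, the *depth* of I at precision η is

δ(0,η) = min_λ |{y ∈ Y : λ·y ≤ opt + η}|.

More generally, for an integer d ≥ 0, let

δ(d,η) = min_{D⊆S, |D|≤d} max_{t∈ℝ^D} min_λ |{y ∈ Y : |y_s − t_s| ≤ η for all s ∈ D, λ·y ≤ opt + η}|.

In both formulas λ ranges over all mixtures.

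Thus d scenarios split Y into cells, and each cell may use its own mixture. The function δ is nondecreasing in η. It is at least 1, because an optimal vector is counted in its cell for every λ.

The number δ(0,η) is a one-sided version of Tukey's halfspace depth of the point (opt+η,…,opt+η) in Y. Halfspace depth is NP-hard to compute even for an explicit point set [13]. Our algorithm computes neither δ nor a minimizing mixture.

**Example.** The usual mixtures can be exponentially worse than the best one. Let k ≥ 3 and K ≥ 2. Take a shortest path instance with three parallel branches:

- one arc of cost (K,K,0,…,0);
- one arc of cost (0,K+1,0,…,0);
- an arc of cost (K+1,0,…,0), followed, for each s = 3,…,k, by two parallel arcs whose costs are the zero vector and the unit vector e_s.

Then opt = K, and λ = e₁ shows δ(0,1/2) ≤ 2. The optimal Lagrange multipliers are (1/2,1/2,0,…,0). Neither they nor the average scenario rule out any of the 2^{k−2} vectors of the third branch.

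## 3 A general algorithm for any number of scenarios

**Theorem 1.** *Suppose that EXACT P is pseudo-polynomial. Then there is a deterministic algorithm for MIN-MAX P, MAX-MIN P and MIN-MAX REGRET P, with k part of the input, whose running time is at most*

t₀ + (|I|·δ(d,η))^{O(1)} · (2kmM/η)^{O(d+1)}

*simultaneously for all d ≥ 0 and 0 < η ≤ M. The constants depend only on P. The algorithm returns one solution for each optimal loss vector.*

For d = 0, the number of scenarios does not occur in any exponent.

The proof uses three lemmas. The first is the aggregation argument of [1, 18], together with the observation that it also solves the search problem.

**Lemma 1.** *Let w^1,…,w^r ∈ ℤ^m satisfy ‖w^j‖_∞ ≤ W_j for integers W_j ≥ 1, and put Q = ∏_j (2mW_j+1). Given integers b_1,…,b_r, one can find x ∈ X with w^j·x = b_j for all j, or report that none exists, in time (|I|·Q)^{O(1)}.*

*Proof.* We first decide existence. For each n ∈ {0,…,m}, consider the equations

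Σ_i x_i = n, Σ_i (w^j_i + W_j)x_i = b_j + nW_j (j = 1,…,r).

Their coefficients are nonnegative, and their left-hand sides lie in [0,m] and [0,2mW_j], respectively. Discard n if some right-hand side is outside its range. Otherwise regard the equations as digits in the mixed radix (m+1, 2mW_1+1, …, 2mW_r+1). They are equivalent to one equation with nonnegative coefficients at most (m+1)Q, which is an instance of EXACT P.

To construct x, fix its coordinates one at a time. The condition that x equals 1 on J₁ and 0 on J₀ is the single additional equation Σ_{i∈J₁} x_i − Σ_{i∈J₀} x_i = |J₁|. It multiplies Q by 2m+1. ∎

The second lemma excludes a list of loss vectors at a cost that is polynomial in k and log M.

**Lemma 2.** *In the setting of Lemma 1, let x^1,…,x^f ∈ X also be given. One can find x ∈ X that satisfies the equations and has y(x) ∉ {y(x^1),…,y(x^f)}, or report that none exists, in time (|I|·(f+1)·Q)^{O(1)}.*

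*Proof.* Put B = mM+1 and h = Σ_s B^{s−1}a^s ∈ ℤ^m. For x, x′ ∈ X,

h·(x − x′) = Σ_s B^{s−1}(y_s(x) − y_s(x′)),

and each difference has absolute value at most B−1. Hence |h·(x − x′)| < B^k, and h·x = h·x′ if and only if y(x) = y(x′).

Let N = kf⌈log₂B⌉ + 1. Consider each of the first N primes p, and each integer b ∈ [0, m(p−1)] that is not congruent modulo p to any h·x^j. Apply Lemma 1 with the additional equation

Σ_i (h_i mod p) x_i = b.

Any solution found has h·x ≠ h·x^j for all j, so its loss vector is new.

Conversely, suppose that x satisfies the original equations and has a new loss vector. The product ∏_j h·(x − x^j) is a nonzero integer of absolute value at most B^{kf}, so it has fewer than N prime divisors. For a prime p that does not divide it, the value b attained by x is among those tried.

The primes used are O(N log(N+1)), which gives the time bound. ∎

We now fix D ⊆ S and a rational η ∈ (0,M]. Put g = η/(4m) and W = ⌈M/g⌉. For a vector a with ‖a‖_∞ ≤ M, let ⌊a/g⌋ be its coordinatewise rounding. Its entries have absolute value at most W, and

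0 ≤ a·x − g⌊a/g⌋·x ≤ η/4 for all x ∈ {0,1}^m. (1)

For b ∈ {−mW,…,mW}^D, define the cell

X_b = {x ∈ X : ⌊a^s/g⌋·x = b_s for all s ∈ D}.

These cells partition X. If D is empty, the only cell is X.

Algorithm 1 explores one cell for a threshold v. It gives weight to the scenarios in which the solutions found so far have done badly. We write R⁺ for the positive part of a vector R, and **1** for the all-ones vector.

> **Algorithm 1.** LIST(b,v)
>
> 1. F ← ∅ and R ← 0 ∈ ℝ^k.
> 2. If R⁺ ≠ 0, set λ ← R⁺/‖R⁺‖₁. Otherwise set λ ← e₁.
> 3. a ← Σ_s λ_s a^s and o ← Σ_s λ_s o_s.
> 4. Look for x ∈ X_b with y(x) ∉ y(F) and g⌊a/g⌋·x − o ≤ v. If there is none, return F.
> 5. Add x to F, set R ← R + y(x) − (v + η/4)**1**, and go to step 2.

Step 4 is carried out by Lemma 2, once for each admissible value of ⌊a/g⌋·x. There are at most 2mW+1 such values, and each call has Q = (2mW+1)^{|D|+1}.

**Lemma 3.**

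*(a) LIST(b,v) terminates, and y(F) then contains the loss vector of every x ∈ X_b with max_s y_s(x) ≤ v.*

*(b) Suppose that D attains the minimum in the definition of δ = δ(d,η), and that −mM ≤ v ≤ opt + η/4. Then, with L = 3mM,*

|F| ≤ max{8δL/η, 16kL²/η²}.

*Proof.* (a) Each iteration finds a new element of the finite set Y. If max_s y_s(x) ≤ v, then by (1), for every mixture λ,

g⌊a/g⌋·x − o ≤ a·x − o = λ·y(x) ≤ v.

So step 4 cannot fail while such an x ∈ X_b has its loss vector outside y(F).

(b) Let y^1,…,y^T be the vectors found, and put u^j = y^j − (v + η/4)**1**. Then ‖u^j‖_∞ ≤ 2mM + η/2 ≤ L. We bound the final vector R = Σ_j u^j from both sides.

Let R and λ have their values at the moment when y^j is found. By (1) and step 4, λ·y^j ≤ v + η/4. Hence R⁺·u^j ≤ 0, which also holds trivially if R⁺ = 0. Since R ≤ R⁺ coordinatewise,

‖(R + u^j)⁺‖₂² ≤ ‖R⁺ + u^j‖₂² ≤ ‖R⁺‖₂² + kL².

At termination we therefore have

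max_s R_s ≤ L√(kT). (2)

For s ∈ D put t_s = g b_s − o_s. By (1), every y^j satisfies |y^j_s − t_s| ≤ η for all s ∈ D. The y^j are distinct. So, by the definition of δ, there is a mixture λ* such that λ*·y^j ≤ opt + η for at most δ indices j. For these indices λ*·u^j ≥ −L. For all other indices,

λ*·u^j > opt + η − v − η/4 ≥ η/2.

Summing over j gives

λ*·R ≥ Tη/2 − δ(L + η/2) ≥ Tη/2 − 2δL. (3)

As λ* is a mixture, λ*·R ≤ max_s R_s. Thus (2) and (3) yield Tη/2 ≤ 2δL + L√(kT). One of the two terms on the right is at least Tη/4, and the claim follows. ∎

The mixture λ* occurs only in the analysis. The algorithm may list vectors that λ* rules out, but (2) and (3) limit how many.

> **Algorithm 2.** SOLVE(D,η)
>
> 1. v ← −mM.
> 2. Run LIST(b,v) for every b ∈ {−mW,…,mW}^D.
> 3. If some listed solution has maximum loss at most v, output the listed solutions of least maximum loss, one for each loss vector, and stop.
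> 4. v ← v + η/4, and go to step 2.

*Proof of Theorem 1.* First compute the numbers o_s, in time t₀.

Algorithm 2 cannot stop while v < opt. At the first v ≥ opt, Lemma 3(a) shows that all optimal loss vectors are listed, and it stops. It is therefore correct for every D and η. It tries O(mM/η) thresholds, all at most opt + η/4.

Suppose that D attains δ(d,η) and that η = M/2^j for an integer j ≥ 0. There are at most (2mW+1)^d cells, with W ≤ 5mM/η. Lemma 3(b) bounds the number T of iterations in each, and Lemma 2 bounds the cost of an iteration. The numbers in R and λ have O(log(kmM(T+1)) + j) bits. Hence SOLVE(D,η) takes time

τ₀ ≤ (|I|·δ(d,η))^{O(1)} (2mM/η)^{O(d+1)}.

It remains to dispense with the knowledge of D and η. For τ = 1, 2, 4, …, run SOLVE(D, M/2^j) for τ steps, for every pair (D,j) with k^{|D|} ≤ τ and 2^j ≤ τ. Stop as soon as one run finishes. Each phase has O(τ²) runs, and a run finishes at the latest when τ ≥ max{τ₀, k^d, M/η}. This proves the bound when η has the form M/2^j.

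For any other η, use the largest number of that form below η. This changes M/η by a factor of at most 2 and does not increase δ. ∎

**Corollary 1.** *The conclusion of Theorem 1 holds for SPANNING TREE, WEIGHTED PERFECT MATCHING in planar graphs, SHORTEST PATH in acyclic digraphs, and KNAPSACK with unary weights. For WEIGHTED PERFECT MATCHING in general graphs, a randomized algorithm gives the correct answer within the same bound with probability at least 2/3.*

*Proof.* The exact versions of the first two problems are solved in [3], and those of the next two by dynamic programming. For general matchings use the randomized algorithm of [16], repeating the i-th call until its error probability is at most 1/(6i²). All answers are then correct with probability at least 2/3. ∎

The restriction to acyclic digraphs is needed for the hypothesis, since the exact version for simple paths contains HAMILTONIAN PATH. A general digraph on n vertices can be unrolled into n layers. This preserves the optimum, but Y then consists of the loss vectors of walks with fewer than n arcs.

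## 4 Explicit running times from bounds on the depth

Let ν(γ) be the number of vectors y ∈ Y with max_s y_s ≤ opt + γ.

**Theorem 2.**

*(a) δ(0,η) ≤ |Y| for every η.*

*(b) If all losses are nonnegative, then δ(0, 1/(2k)) ≤ (e(opt+1))^k.*

*(c) If the scenarios span a space of dimension d, then δ(d,1/3) = 1.*

*(d) If all scenarios are within ℓ₁-distance ζ of one subspace of dimension d, then δ(d,η) ≤ ν((2d+1)η + (d+1)ζ).*

*Proof.* Part (a) is immediate.

(b) Take the uniform mixture. The vectors counted are nonnegative integer vectors with sum at most k·opt. Their number is at most the binomial coefficient C(k·opt + k, k) ≤ (e(opt+1))^k.

(c) Let D index a basis of the scenarios. The coordinates of y in D determine y, and an interval of length 2/3 contains at most one integer.

(d) Let ĉ^s lie in the subspace, with ‖c^s − ĉ^s‖₁ ≤ ζ. Among the ĉ^s, choose a basis of their span of maximum volume, indexed by D. By Cramer's rule, every ĉ^s is a combination of this basis with coefficients in [−1,1].

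Suppose that y(x) and y(x′) are both within η of t in the coordinates of D. Then |ĉ^j·(x − x′)| ≤ 2η + ζ for j ∈ D. Therefore

|y_s(x) − y_s(x′)| ≤ β := d(2η + ζ) + ζ for all s ∈ S.

If some vector of this cell has y_s > opt + η + β, then the mixture e_s rules out the whole cell. Otherwise every vector of the cell is counted by ν(η + β). ∎

Part (c) and Theorem 1 give a pseudo-polynomial algorithm whenever the scenarios have constant rank. In particular they give the theorem of [1], without its assumption on the search version. The other parts yield the following.

**Corollary 2.** *Suppose that EXACT P is pseudo-polynomial.*

*(i) MIN-MAX REGRET P is solvable in time (opt+2)^{O(k)}(|I|·M)^{O(1)}. If P is a minimization problem, MIN-MAX P is solvable in time (opt+2)^{O(k)}|I|^{O(1)}.*

*(ii) All three robust versions are solvable in time t₀ + (|I|·|Y|)^{O(1)}.*

*(iii) For constant k, all three are solvable in time t₀ + (|I|·ν(εM)/ε)^{O(1)}, simultaneously for all ε ∈ (0,1].*

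*Proof.* (i) The bound with the factor M^{O(1)} follows from Theorems 1 and 2(b), for both problems.

For MIN-MAX P, solve the instances with coefficients min{c^s_i, K} for K = 1, 2, 4, …. Their optima are at most opt. Stop when the optimum is less than K. The solution found then uses no truncated coefficient, so it is optimal for the original instance. This happens with K ≤ 2(opt+1).

(ii) Use Theorem 2(a), with d = 0 and η = M.

(iii) Use Theorem 2(d), with d = min{k,m}, ζ = 0 and η = εM/(2d+1). ∎

For example, (i) is pseudo-polynomial for O(log m) scenarios when the optimal regret is bounded, whereas the bound of [1] is then of order (mM)^{Θ(log m)}. Part (ii) is polynomial, apart from t₀, for any number of scenarios and coefficients of any size, when the vectors (c^1_i,…,c^k_i) take a constant number q of distinct values. Indeed, then |Y| ≤ (m+1)^q.

## 5 Limits of general algorithms

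The algorithms of [1] and of Section 3 see X only through the exact version. Call such an algorithm *general*. A query (c,v) either returns a solution x ∈ X with c·x = v or reports that there is none. Charge it 1 + max_i c_i.

**Proposition 1.** *Let k ≥ 2 and n ≥ 1. For every deterministic general algorithm for the min-max or min-max regret version, there is an instance with m = 2kn, M = 1 and opt = n+1 on which the total charge is at least*

(n+1)^k / m² ≥ δ(0,1)^{1/2} / m².

*Proof.* We use a fooling-set argument, as in communication complexity.

Split the variables into k blocks of size 2n, and let scenario s count the ones in block s. Let X₀ consist of the vectors with kn ones whose block counts are not all equal to n. Each scenario has optimum 0, so cost and regret coincide, and opt = n+1. Also δ(0,1) ≤ |Y| ≤ (2n+1)^k ≤ (n+1)^{2k}.

Split each block into a left and a right half. For α ∈ {0,…,n}^k, fix a vector x^α with α_s ones in the left half of block s and n − α_s ones in its right half. It is the unique optimal solution for the feasible set X₀ ∪ {x^α}.

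Run the algorithm on X₀. Every x^α must satisfy the equation of some query that was answered negatively. Otherwise the same answers would be valid for X₀ ∪ {x^α}, and the output would be wrong there.

Consider a negative query (c,v), and put C = max_i c_i. Suppose that x^α and x^{α′} both satisfy it, with α ≠ α′, and that their left parts have the same number of ones and the same c-value. Combine the left part of x^α with the right part of x^{α′}. The result has kn ones, has c-value v, and has block counts n + α_s − α′_s. It therefore lies in X₀, contradicting the negative answer.

So the query is satisfied by at most (kn+1)(knC+1) ≤ m²(C+1) of the vectors x^α. Summing over the negative queries proves the bound. ∎

For general algorithms, then, the dependence on the depth in Theorem 1 cannot be subpolynomial, and the exponent in Corollary 2(i) must be linear in k. These instances have δ(k,1/3) = 1, so the exponent in Theorem 1 must also be linear in d.

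Finally, the hypothesis of Theorem 1 is necessary for a large class of problems, including spanning trees and perfect matchings. Deineko and Woeginger [7] proved such an equivalence for the assignment problem.

**Proposition 2.** *Suppose that, in each instance of P, all feasible solutions have the same number of ones. Then the conclusion of Theorem 1 holds for MIN-MAX P if and only if EXACT P is pseudo-polynomial.*

*Proof.* One direction is Theorem 1. For the other, Theorem 2(c) shows that the conclusion gives a pseudo-polynomial algorithm for two scenarios.

Use that algorithm to find a feasible solution, and let p be its number of ones. The case p = 0 is trivial. Given (c,v), put K = p·max_i c_i. We may assume 0 ≤ v ≤ K. Define the nonnegative scenarios

c^1_i = K + (pc_i − v), c^2_i = K − (pc_i − v).

The maximum cost of x is pK + p|c·x − v|. Hence the optimum equals pK exactly when (c,v) is a yes-instance. ∎

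## References

1. H. Aissi, C. Bazgan, D. Vanderpooten. Pseudo-polynomial algorithms for min-max and min-max regret problems. ISORA 2005.
2. H. Aissi, C. Bazgan, D. Vanderpooten. General approximation schemes for min-max (regret) versions of some (pseudo-)polynomial problems. *Discrete Optimization* 7, 2010.
3. F. Barahona, W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics* 16, 1987.
4. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 2006.
5. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.
6. L. Chen, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026, and the work discussed there.
7. V. G. Deineko, G. J. Woeginger. On the robust assignment problem under a fixed number of cost scenarios. *Operations Research Letters* 34, 2006.
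8. F. Eisenbrand, L. Rohwedder, K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. FOCS 2024; arXiv:2404.03747.
9. M. L. Fredman, J. Komlós,ps E. Szemerédi. Storing a sparse table with O(1) worst case access time. *Journal of the ACM* 31, 1984.
10. Y. Freund, R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning* 37, 1999.
11. H. W. Hamacher, G. Ruhe. On spanning tree problems with multiple objectives. *Annals of Operations Research* 52, 1994.
12. G. Y. Handler, I. Zang. A dual algorithm for the constrained shortest path problem. *Networks* 10, 1980.
13. D. S. Johnson, F. P. Preparata. The densest hemisphere problem. *Theoretical Computer Science* 6, 1978.
14. P. Kouvelis, G. Yu. *Robust Discrete Optimization and Its Applications.* Kluwer, 1997.
15. S. Liu, T. Oki, C. Xu. Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798, 2026.
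16. K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
17. S. Onn. *Nonlinear Discrete Optimization.* European Mathematical Society, 2010.
18. C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.
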